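# Incrementality Prediction from Finitely Many Experiments: Untested Offers at the Rate of Tested Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms pool past randomized experiments to predict how customers will respond to offers that were never tested. Existing guarantees let the number of experiments grow, specify the response function parametrically, or require an invertible observation map. We show that a fixed archive with scalar outcomes can suffice. In our model, an offer representation and a customer representation are added in $r$ latent dimensions and passed through an unknown smooth function. The targets are untested affine blends of the tested offers, and the customer population must be diverse enough to overlap the shifts these offers induce.

For almost every response function and archive with $K\ge 2r+2$ experiments, the individual-level effects of these blends are identified. A uniform error $\delta$ on tested offers can grow to $\delta^{1-r/(K-1)}$ on untested ones, and this exponent is sharp. Pooling customers with similar responses removes the loss. If the customer representation is Lipschitz in $p\ge r+2$ covariates and each experiment has $N$ customers from a common population, the blends can be predicted uniformly at rate $(\log N/N)^{1/(p+2)}$. This is the minimax rate for an offer that was tested directly. With fewer than $2r$ experiments, that rate is unattainable for an open set of response functions.

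**Keywords:** Personalization, Heterogeneous Treatment Effects, Nonparametric Identification, Extrapolation, Representation Learning

## 1 Introduction

A firm that has tested a few hundred promotions has tested almost none of the promotions it could run. Its next offer will usually be new. The firm must then either pay for another experiment or predict each customer's response from the experiments it already has.

Huang, Ascarza, and Israeli (2025) make a strong empirical case for prediction. They estimate the *conditional incrementality function* (CIF), the treatment effect as a function of offer design and customer covariates, from 362 experiments. On held-out offers, their model targets better than models fitted to those offers' own experiments. Their identification theorem, however, applies to tested offers, and their consistency result lets the number of experiments diverge. Neither says whether a given finite archive determines the effect of a new offer.

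For a general smooth CIF it does not, because the CIF can be altered away from the tested designs. Their architecture has more structure. It adds an offer representation to a customer representation and applies a nonlinear function, which we call the *head*. A change of offer and a change of customer therefore move the same latent variable. We show that this lets variation across customers substitute for variation across offers, even though both representations and the head are unknown.

To see why, fix a customer $x$. Call $x_k$ a *look-alike* for offer $k$ if $x_k$ sits where that offer would move $x$ in the latent space. Customer $x_j$ under offer $k$ must then respond exactly as customer $x_k$ does under offer $j$. These $K(K-1)/2$ equalities involve only tested offers. Placing $K$ customers in $r$ dimensions takes $rK$ numbers, so the equalities outnumber the unknowns once $K\ge 2r+2$. We prove that, for almost every head, only true look-alikes satisfy them. Passing from look-alike to look-alike yields every integer combination of the tested shifts, and these combinations are dense.

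Our contributions are threefold. The first two assume the additive latent structure, a generic head and archive, $K\ge2r+2$, and overlap among customers.

1. We identify the effects of untested blends of tested offers, and find the exact exponent with which errors are amplified (Theorem 1).
2. We give an estimator whose error on these blends is of the same order as its input error on tested offers, provided that input error is at least of order $N^{-1/(r+4)}$ (Theorem 2). For Lipschitz customer representations in $p\ge r+2$ covariates, it attains the minimax rate of a direct experiment (Corollary 1).
3. We show that this guarantee needs at least $2r$ experiments (Theorem 3), so our requirement is within two of the best possible.

For managers, the implication is that the required size of an archive can be set by the dimension of the representation and of the design features. It need not grow with the desired accuracy.

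Section 2 discusses earlier work. Section 3 presents the model and the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Related Literature

First, we add to research on predicting the effects of new interventions. Ellickson et al. (2024) and Huang et al. (2025) model effects as functions of intervention features. Nilforoshan et al. (2023) use the same two-encoder design, with a generalization bound that decreases in the number of sampled interventions. Ye et al. (2025) extrapolate from few treatment combinations through a link of specified form. We hold the number of interventions fixed and leave the link nonparametric.

Second, our model belongs to the family of additive latent shift models. The closest result is that of von Kügelgen et al. (2025), who identify the effects of perturbations in the span of the tested ones. They assume Gaussian latent variables and a decoder that is a diffeomorphism onto its image. Saengkyongam et al. (2024) also rely on an injective observation map, and Berry and Haile (2024) on an invertible demand system. Our head returns a single number, so it is not invertible when $r>1$. We assume no parametric latent distribution, and we obtain optimal rates.

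Third, we borrow two ideas from econometrics. Vytlacil and Yildiz (2007) offset a change in treatment by a change in covariates. Torgovitsky (2015) and D'Haultfœuille and Février (2015) iterate finitely many maps to identify a function on a continuum. These arguments use a scalar monotone index. With several indices, equal responses no longer imply equal latent positions, and the look-alike equalities take the place of monotonicity.

Finally, our tools come from geometry. The notion of "almost every" and the dimension count follow Takens (1981) and Sauer et al. (1991). Sontag (2002) applies such a count to identify finitely many parameters from finitely many experiments. Our count over pairs of offers resembles those in rigidity theory (Whiteley 1989). The second stage of our estimator is the local convex hull studied by Divol (2021), and the obstruction below $2r$ is a singularity of the kind found by Whitney (1944).

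## 3 Model

### 3.1 Problem Setup

Let $\tau(z,x)$ be the effect of offer $z$, relative to no offer, on a customer with covariates $x\in\mathcal X$. The archive tests offers $z_0,\dots,z_q$, where $q=K-1$. Throughout, $|\cdot|$ is the maximum norm and $I_T=[-T,T]^q$ for a fixed $T\ge1$.

**Assumption 1 (Latent Shifts).** *There are a function $G\in C^2(\mathbb R^r)$ and maps $\Phi,\Psi$ into $\mathbb R^r$ such that*
$$\tau(z,x)=G\big(\Phi(z)+\Psi(x)\big). \tag{1}$$
*The customer types $\Psi(x)$ lie in a compact convex set $D$.*

A network that concatenates two encodings and feeds them to a dense layer of width $r$ has the form (1). In Huang et al. (2025), $r=10$. We take $r$ as known and $G,\Phi,\Psi$ as unknown. The control condition is not itself a value of $z$.

Normalize $\Phi(z_0)=0$ and write $a_k=\Phi(z_k)$. For $t\in\mathbb R^q$, define
$$a(t)=\sum_{k=1}^q t_ka_k,\qquad \tau_t(x)=G\big(\Psi(x)+a(t)\big).$$
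We call $\tau_t$ the effect of the *blend* $t$. Our targets are the blends $t\in I_T$.

Suppose $\Phi$ is affine in known design features $\phi(z)\in\mathbb R^d$. Then $\tau_t$ is the effect of the offer with features $\phi(z_0)+\sum_kt_k(\phi(z_k)-\phi(z_0))$. If the tested features affinely span $\mathbb R^d$, every offer in a bounded design space is a blend for one choice of $T$. For a nonlinear $\Phi$, using $\tau_t$ in place of $\tau(z,\cdot)$ adds an error of order $|\Phi(z)-a(t)|$.

The experiments reveal each customer's *profile* $F(\Psi(x))$, where
$$F(\chi)=\big(G(\chi+a_k)\big)_{k=0}^q .$$

**Assumption 2 (Regularity).** *We have $K\ge2r+2$, and the following hold. Indices range over $0,\dots,q$ and vectors over $\mathbb R^r$.*

- *(R1) If $G(u_j+a_j+a_k)=G(u_k+a_j+a_k)$ for all $j<k$, then $u_0=\dots=u_q$.*
- *(R2) If $\nabla G(u+a_j+a_k)\cdot(v_j-v_k)=0$ for all $j<k$, then $v_0=\dots=v_q$.*
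- *(R3) The map $a$ is onto $\mathbb R^r$. There is a constant $C$ such that, for all $t\in I_T$ and $Y\ge2$, some $n\in\mathbb Z^q$ has $|n|\le CY^{r/(q-r)}\log Y$ and $|a(n)-a(t)|\le C/Y$.*

Condition (R1) says that only true look-alikes satisfy the equalities of Section 1, and (R2) is its infinitesimal version. Condition (R3) says that integer combinations of the tested shifts fill the latent space efficiently.

These conditions almost always hold. To make this precise, let $f_1,f_2,\dots$ list the functions $\chi^\alpha e^{-\|\chi\|_2^2}$, over all multi-indices $\alpha$, rescaled to have $C^2$ norm $2^{-j}$. A property holds for *almost every head* if, for every $G_0\in C^2$ and $\epsilon>0$, it holds with probability one for
$$G=G_0+\epsilon\sum_j\xi_jf_j,\qquad \xi_j\ \text{independent and uniform on }[-1,1].$$

**Proposition 1 (Regularity Is Generic).** *Let $K\ge2r+2$. For Lebesgue-almost every $(a_1,\dots,a_q)$, Assumption 2 holds for almost every head.*

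The proof is in Appendix A. No planned design is needed. When $\Phi$ is affine with linear part $A$, the condition on the $a_k$ holds almost surely if $A$ has rank $r$ and the tested features have a joint density. It also holds for almost every $A$ if $q=d$ and the tested features are affinely independent, which allows discrete features.

### 3.2 Identification of Untested Offers

A competing model $(G',\Phi',\Psi')$ has the form (1) with latent dimension at most $r$ and an arbitrary head. Define $a'$ and $\tau'_t$ from it as above. The model *covers* customer $x$ if
$$\Psi'(x)+a'(I_{T+3})\subset\Psi'(\mathcal X).$$
Coverage says that the population contains the look-alikes of $x$. It is an overlap condition on customers, and it replaces overlap in the design space.

**Theorem 1 (Identification and Error Amplification).**

*(a) Under Assumptions 1 and 2 there are $C,\delta_0>0$ with the following property. Suppose that a competing model covers $x$, that $t\mapsto\tau'_t(x)$ is $B$-Lipschitz on $I_{T+3}$, and that*
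$$\sup_{x'\in\mathcal X}\max_k|\tau'(z_k,x')-\tau(z_k,x')|\le\delta \tag{2}$$
*for some $\delta\in(0,\delta_0]$. Then*
$$\sup_{t\in I_T}|\tau'_t(x)-\tau_t(x)|\le C(1+B)\,\delta^{1-r/q}\log(1/\delta).$$
*In particular, if such a model reproduces the tested effects exactly, then $\tau'_t(x)=\tau_t(x)$ for all $t\in I_T$.*

*(b) Let Assumption 1 hold and let $a$ be onto $\mathbb R^r$. Suppose that $\Psi(\mathcal X)$ contains a neighborhood of $\Psi(x)+a(I_{T+3})$ and that $\tau_t(x)$ is not constant on $I_T$. If $q>r$, there are $B,c>0$ such that, for every small $\delta$, some model satisfying the hypotheses of (a) has*
$$\sup_{t\in I_T}|\tau'_t(x)-\tau_t(x)|\ge c\,\delta^{1-r/q}.$$
*If $q=r$, some such model reproduces the tested effects exactly and still differs from the truth on $I_T$.*

The proof is in Appendix B. Part (a) places no restriction on how a competing model encodes customers. Part (b) shows that a close fit to the archive does not by itself give equally accurate extrapolation. Each step between look-alikes can add an error of order $\delta$, and a close approximation to the target needs many steps.

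### 3.3 Three-Stage Framework for Incrementality Prediction

The loss in Theorem 1 can be avoided. What accumulates along a chain is the error in the *set* of possible profiles. This set is $r$-dimensional, so it can be estimated more accurately than the profile of any one customer.

**Assumption 3 (Sampling).** *Each experiment supplies $N$ independent draws of covariates and a score. The covariates $X$ have the same law in all experiments. In experiment $k$, the score is bounded in absolute value by $b$ and has conditional mean $\tau(z_k,X)$.*

Doubly robust scores have these properties when outcomes are bounded, propensities are known and bounded away from zero and one, and bounded outcome models are fitted on separate data.

**Assumption 4 (Customer Overlap).** *There are an open set $U\subset D$ and $c_0>0$ such that $\mathbb P(\Psi(X)\in E)\ge c_0\operatorname{vol}(E)$ for all Borel sets $E\subset U$.*

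Fix a compact set $U_0\subset U$. Call customer $x$ *interior* if $\Psi(x)+a(I_{T+3})\subset U_0$.

Call $g:\mathbb R^q\to\mathbb R$ an *$r$-index curve* if $g=H\circ a'$ for some linear map $a':\mathbb R^q\to\mathbb R^r$ and some function $H$. Let $e_0=0$ and let $e_1,\dots,e_q$ be the standard basis. The profile of $g$ at $t$ is
$$P_g(t)=\big(g(t+e_k)\big)_{k=0}^q.$$
For the true curve $g(t)=\tau_t(x)$, we have $P_g(t)=F(\Psi(x)+a(t))$.

**Stage 1: Separate estimation.** On separate data, apply any treatment effect learner to each experiment. This gives estimated profiles $\widehat F(x)\in\mathbb R^K$. Let $\rho$ be an upper bound on their uniform error, and put $\ell=\log(1/\rho)$.

**Stage 2: Pooling.** Partition $\mathbb R^K$ into cubes of side $\rho$. A *segment* consists of the customers whose $\widehat F(x)$ falls in one cube. Keep a segment $S$ if it has at least $\rho^{-4}/\ell$ observations in every experiment, and let $\widehat m_S\in\mathbb R^K$ be its vector of mean scores. Let $\widehat M$ be the union of the convex hulls of all sets of kept vectors $\widehat m_S$ with diameter at most $\rho\ell$.

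**Stage 3: Extrapolation.** Call an $r$-index curve *feasible* if it is $\ell$-Lipschitz on $I_{T+3}$ and
$$\operatorname{dist}(P_g(t),\widehat M)\le\rho^2\ell^3\quad\text{for all }t\in I_{T+3}.$$
For customer $x$, choose a feasible $g$ that minimizes $|P_g(0)-\widehat F(x)|$ to within $\rho^2$. Predict $\widehat\tau_t(x)=g(t)$.

### 3.4 Theoretical Guarantees

**Theorem 2 (Untested Offers Inherit the Accuracy of Tested Offers).** *Let Assumptions 1–4 hold. There are $C,\rho_0>0$, depending only on $G,a,T,D,U,U_0,c_0,b$, with the following property. Suppose*
$$\sup_x|\widehat F(x)-F(\Psi(x))|\le\rho\le\rho_0\qquad\text{and}\qquad N\ge\rho^{-(r+4)}.$$
*Then, with probability at least $1-\rho$, for all interior $x$ and all $t\in I_T$,*
$$|\widehat\tau_t(x)-\tau_t(x)|\le C\,|\widehat F(x)-F(\Psi(x))|+C\rho^{2-2r/q}\log^5(1/\rho).$$

The proof is in Appendix C. The first term is the customer's own error on the tested offers. The second is the cost of extrapolation. It is $o(\rho)$ because $q\ge2r+1$.

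**Corollary 1 (Rate of a Direct Experiment).** *Let Assumptions 1–4 hold. Suppose that $X$ has a density bounded below on $\mathcal X=[0,1]^p$, that $p\ge r+2$, and that $\Psi$ is Lipschitz. Then there is an estimator such that, with probability tending to one,*
$$\sup_{x\text{ interior}}\ \sup_{t\in I_T}|\widehat\tau_t(x)-\tau_t(x)|\le C\Big(\frac{\log N}{N}\Big)^{1/(p+2)}.$$
*The bound is uniform over encoders $\Psi$ that share the Lipschitz constant and the constants in the assumptions.*

Here $K$ is fixed, and $K=2r+2$ is allowed. The rate is the classical uniform rate for a single Lipschitz regression function (Stone 1982).

### 3.5 Limits of Prediction

We now show that neither the rate nor the number of experiments can be improved much. Call $\epsilon_N$ a *lower rate* for $(G,a)$ at blend $t$ if there are a constant $c>0$ and a family of encoders and score distributions with two properties:

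- The family satisfies Assumptions 1, 3 and 4 with common constants, with $X$ uniform on $[0,1]^p$ and with uniformly Lipschitz encoders.
- For large $N$, every procedure, even one that knows $G$ and $a$, has the following failure on some member of the family: with probability at least $1/2$, it misses $\tau_t(x)$ by $c\epsilon_N$ or more at some interior $x$.

**Theorem 3 (Lower Bounds).** *Let $p>r$.*

*(a) For any fixed archive and any nonconstant $G\in C^2$, $(\log N/N)^{1/(p+2)}$ is a lower rate at every blend, including the tested offers.*

*(b) Let $2\le K\le2r-1$ and let $a_0,\dots,a_q$ be distinct. There are a blend $t\in I_T$ and a nonempty $C^2$-open set of heads for which $(\log N/N)^{1/(p+4)}$ is a lower rate at $t$.*

The proof is in Appendix D. By part (a), adding an experiment of size $N$ on the target offer would not improve the rate in Corollary 1. By part (b), no such guarantee holds for almost every head when $K<2r$.

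## 4 Conclusion and Future Directions

When offers and customers combine additively in a latent space, a generic finite archive determines the effects of a continuum of untested offers for customers who have look-alikes. Under the conditions of Corollary 1, it determines them at the rate of a direct experiment. The dimensions in Huang et al. (2025) give a sense of scale. With $r=10$, $d=46$ and an affine design encoder, the requirement on the number of experiments is met by 47 affinely independent offers. We have not checked the other assumptions in their data.

The results have several limitations. First, overlap is demanding: the required range of customer types grows with $K$ and $T$, and customers near the edge of the population receive no guarantee. Second, the experiments must share a customer population and a stable head. Third, the constants depend on the head and the archive, and piecewise linear heads are not covered. Fourth, Stage 3 is a search over a nonparametric class, and we make no claim about its computational cost. Finally, we leave open whether Corollary 1 extends to $K\in\{2r,2r+1\}$ or to $p<r+2$.

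## References

Berry ST, Haile PA (2024) Nonparametric identification of differentiated products demand using micro data. *Econometrica* 92(4).

Bugeaud Y, Laurent M (2005) On exponents of homogeneous and inhomogeneous Diophantine approximation. *Moscow Mathematical Journal* 5(4).

Cassels JWS (1957) *An Introduction to Diophantine Approximation* (Cambridge University Press).

D'Haultfœuille X, Février P (2015) Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83(3).

Divol V (2021) Minimax adaptive estimation in manifold inference. *Electronic Journal of Statistics* 15(2).

Ellickson PB, Kar W, Reeder JC, Zeng G (2024) Using contextual embeddings to predict the effectiveness of novel heterogeneous treatments. SSRN 4845956.

Huang TW, Ascarza E, Israeli A (2025) Incrementality prediction: Synergizing past experiments for intervention personalization. Working paper.

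Nilforoshan H, Moor M, Roohani Y, Chen Y, Šurina A, Yasunaga M, Oblak S, Leskovec J (2023) Zero-shot causal learning. *NeurIPS*.

Saengkyongam S, Rosenfeld E, Ravikumar P, Pfister N, Peters J (2024) Identifying representations for intervention extrapolation. *ICLR*.

Sauer T, Yorke JA, Casdagli M (1991) Embedology. *Journal of Statistical Physics* 65.

Sontag ED (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12.

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10(4).

Takens F (1981) Detecting strange attractors in turbulence. *Lecture Notes in Mathematics* 898.

Torgovitsky A (2015) Identification of nonseparable models using instruments with small support. *Econometrica* 83(3).

von Kügelgen J, Ketterer J, Vollenweider M, Scholkemper M, Shen X, Meinshausen N, Peters J (2025) Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.

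Vytlacil E, Yildiz N (2007) Dummy endogenous variables in weakly separable models. *Econometrica* 75(3).

Whiteley W (1989) A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry* 4.

Whitney H (1944) The singularities of a smooth $n$-manifold in $(2n-1)$-space. *Annals of Mathematics* 45(2).

Ye Z, Zhang Z, Zhang D, Zhang H, Zhang RP (2025) Deep learning based causal inference for large-scale combinatorial experiments: Theory and empirical evidence. *Management Science*.

# Appendix

Constants $c,C>0$ may change from line to line. We write $\|s\|_{\mathbb Z}$ for the distance from $s$ to the nearest integer point.

## Appendix A Proof of Proposition 1

For almost every archive, $a_1,\dots,a_r$ form a basis and the sums $a_j+a_k$ with $j<k$ are distinct. We assume both.

### A.1 A Dimension Count

**Lemma A.1.** *Let $O\subset\mathbb R^n$ be open and let $m>n$. Consider a family of linear maps $L_w:C^2(\mathbb R^r)\to\mathbb R^m$, $w\in O$, each formed from values and first derivatives at finitely many points, with points and coefficients smooth in $w$. Suppose the vectors $L_wf_j$ span $\mathbb R^m$ for every $w$. Then, for almost every head, $L_wG\ne0$ for all $w\in O$.*

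*Proof.* Cover $O$ by countably many open sets, on each of which some fixed $m$ of the vectors $L_wf_j$ form a basis. Work on one such set and condition on all the other coefficients $\xi_j$. The equation $L_wG=0$ then determines the remaining $m$ coefficients as a $C^1$ function of $w$. The image of this function is null in $\mathbb R^m$ because $n<m$. The event that a solution exists is $\sigma$-compact in $[-1,1]^{\mathbb N}$, hence measurable, so Fubini's theorem applies. ∎

By Hermite interpolation, finite combinations of the $f_j$ take arbitrary values and gradients at any finite set of distinct points. This verifies the spanning hypothesis in both uses below.

We also need a count. Partition $\{0,\dots,q\}$ into $m\ge2$ nonempty classes, and call a pair *split* if its members lie in different classes. The number of split pairs is smallest when $m-1$ classes are singletons. Hence
$$\#\{\text{split pairs}\}\ge\tfrac12(m-1)(2K-m)>rm. \tag{A1}$$
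For the strict inequality, note that the difference of its two sides is concave in $m$. It equals $K-1-2r>0$ at $m=2$ and $K(K-1-2r)/2>0$ at $m=K$.

### A.2 Proof of (R1)

Let $\Lambda=a(\mathbb Z^q)$. We claim that, for almost every head, every finite set $Q\subset\mathbb R^r$ satisfies
$$|Q|\le|G(Q)|+r\cdot\#\{\text{cosets of }\Lambda\text{ that meet }Q\}, \tag{A2}$$
where $|\cdot|$ denotes cardinality.

Suppose $Q$ meets $n$ cosets. Its points can be written as $w_i+\lambda$, with $w_1,\dots,w_n\in\mathbb R^r$ and $\lambda\in\Lambda$. There are countably many choices for the list of pairs $(i,\lambda)$ and for its partition into groups with equal values of $G$. Fix one choice, and let $(w_1,\dots,w_n)$ range over the open subset of $\mathbb R^{rn}$ on which the listed points are distinct. The partition imposes $|Q|-|G(Q)|$ linearly independent equalities among values at distinct points. By Lemma A.1, these almost surely have no solution if their number exceeds $rn$. This proves (A2).

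Now let $u_0,\dots,u_q$ satisfy the equalities in (R1), and suppose they take $m\ge2$ distinct values. Let $Q$ be the set of all points $u_i+a_j+a_k$ with $j<k$.

Form a bipartite graph in which each point of $Q$ is joined to its $G$-value and to $r$ copies of its coset. Inequality (A2), applied to the subsets of $Q$, is Hall's condition for this graph. So some matching covers $Q$. Call a point *exceptional* if it is matched to a copy of its coset. Each coset has at most $r$ exceptional points, and $G$ is injective on the remaining points.

If $u_j\ne u_k$, the points $u_j+a_j+a_k$ and $u_k+a_j+a_k$ are distinct and have equal values. At least one of them is therefore exceptional. For each of the $m$ values $u$, the points $u+a_j+a_k$ with $j<k$ are distinct and lie in one coset, so at most $r$ of them are exceptional. Hence there are at most $rm$ split pairs, contradicting (A1).

### A.3 Proof of (R2)

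Subtract $v_0$ from all the $v_k$. Fix the partition of the indices by the value of $v_k$, and suppose it has $m\ge2$ classes. The point $u$ and the $m-1$ distinct nonzero values range over an open subset of $\mathbb R^{rm}$.

Each split pair requires a derivative of $G$ in a nonzero direction to vanish at $u+a_j+a_k$. These points are distinct, so the conditions are linearly independent. By (A1) there are more than $rm$ of them, and Lemma A.1 excludes a solution. There are finitely many partitions, so (R2) follows.

### A.4 Proof of (R3)

Change latent coordinates so that $a_1,\dots,a_r$ is the standard basis. Call the remaining shifts $\alpha_1,\dots,\alpha_{q-r}$, and set
$$\Delta(\omega)=\max_i\|\omega\cdot\alpha_i\|_{\mathbb Z},\qquad\omega\in\mathbb Z^r\setminus\{0\}.$$
If the $\alpha_i$ are independent and uniform modulo $\mathbb Z^r$, then $\mathbb P(\Delta(\omega)\le s)\le(2s)^{q-r}$. Since $q-r\ge2$, these probabilities are summable over $\omega$ for $s=|\omega|^{-r/(q-r)}/\log(2+|\omega|)$. By the Borel–Cantelli lemma, almost every archive has a constant $c>0$ with
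$$\Delta(\omega)\ge c\,|\omega|^{-r/(q-r)}/\log(2+|\omega|)\quad\text{for all }\omega\neq0.$$

We use the following transference theorem (Cassels 1957, Chapter V; Bugeaud and Laurent 2005, Lemma 3). There is a constant $\kappa$, depending only on the dimensions, such that if $\Delta(\omega)\ge\kappa/R$ whenever $0<|\omega|\le Y$, then every $s\in\mathbb R^r$ admits $n'\in\mathbb Z^{q-r}$ with
$$|n'|\le R,\qquad\Big\|\sum_in'_i\alpha_i-s\Big\|_{\mathbb Z}\le\kappa/Y.$$

Apply it with $R=CY^{r/(q-r)}\log Y$ and $s=a(t)$. The integer point that attains the distance has norm $O(R)$, and its negative supplies the first $r$ coordinates of $n$. This proves (R3). ∎

## Appendix B Proof of Theorem 1

### B.1 Stability of Look-Alikes

**Lemma B.1.** *Under (R1) and (R2), for every compact $D'\subset\mathbb R^r$ there is $C$ such that all $\chi_0,\dots,\chi_q\in D'$ satisfy*
$$\max_k|\chi_k-\chi_0-a_k|\le C\max_{j<k}|G(\chi_j+a_k)-G(\chi_k+a_j)|. \tag{B1}$$
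*Consequently,*
$$|\chi-\chi'|\le C|F(\chi)-F(\chi')|\qquad\text{for all }\chi,\chi'\in D. \tag{B2}$$

*Proof.* Put $u_k=\chi_k-a_k$, so that the left side of (B1) is $\sigma=\max_k|u_k-u_0|$. If no constant works, there is a sequence of configurations along which the maximum on the right is $o(\sigma)$. Pass to a subsequence along which the $u_k$ and the vectors $(u_k-u_0)/\sigma$ converge.

By (R1), the $u_k$ have a common limit $u$. The limits $v_k$ of the normalized vectors satisfy $v_0=0$ and $\max_k|v_k|=1$. Dividing the differences on the right of (B1) by $\sigma$ gives, in the limit, $\nabla G(u+a_j+a_k)\cdot(v_j-v_k)=0$ for all $j<k$. This contradicts (R2).

For (B2), apply (B1) with $\chi_0=\chi'$ and $\chi_k=\chi+a_k$ for $k\ge1$. Only the pairs $(0,k)$ contribute to the right side. ∎

### B.2 Extrapolation Along Chains

**Proposition B.2.** *Under Assumptions 1 and 2 there are $C,\delta_0>0$ with the following property. Let $g$ be an $r$-index curve that is $B$-Lipschitz on $I_{T+3}$ and satisfies*
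$$\operatorname{dist}(P_g(t),F(D))\le\delta\quad\text{for all }t\in I_{T+3},$$
*where $0<\delta\le\delta_0$. Then, for every $\chi\in D$ and $t\in I_T$,*
$$|g(t)-G(\chi+a(t))|\le C|P_g(0)-F(\chi)|+C(1+B)\,\delta^{1-r/q}\log(1/\delta).$$

*Proof.* Write $g=H\circ a'$, and note that $P_g(t)$ depends only on $a'(t)$. For each $\gamma\in\mathbb Z^q$ with $a'(\gamma)\in a'(I_{T+3})$, choose $\theta_\gamma\in D$ such that
$$|P_g(\gamma)-F(\theta_\gamma)|\le\delta.$$

*Step 1: One link.* Suppose $a'(\gamma)\in a'(I_{T+2})$, so that every $\theta_{\gamma+e_j}$ is defined. Both $G(\theta_{\gamma+e_j}+a_k)$ and $G(\theta_{\gamma+e_k}+a_j)$ are within $\delta$ of $g(\gamma+e_j+e_k)$. By (B1),
$$|\theta_{\gamma+e_k}-\theta_\gamma-a_k|\le C\delta\quad\text{for all }k.$$

*Step 2: A chain.* Suppose $n\in\mathbb Z^q$ has $a'(n)=a'(t')$ for some $t'\in I_{T+1}$. Round the coordinates of $\lambda n$ toward zero as $\lambda$ runs from $0$ to $1$, making simultaneous changes one at a time. This gives a lattice path from $0$ to $n$ with at most $q|n|$ unit steps.

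Each point $\gamma$ of the path has $|\gamma-\lambda n|\le1$ for some $\lambda\in[0,1]$. Therefore
$$a'(\gamma)=a'(\lambda t'+\gamma-\lambda n)\in a'(I_{T+2}).$$
Step 1 applies to every link, and summing gives
$$|\theta_n-\theta_0-a(n)|\le C\delta|n|. \tag{B3}$$

*Step 3: The two models nearly share a kernel.* Let $w\in\ker a'$ with $|w|=1/\delta$, and let $n$ be a nearest integer point. Then $a'(n)=a'(n-w)\in a'(I_{T+1})$. Since $\theta_n$ and $\theta_0$ lie in $D$, (B3) gives $|a(n)|\le C$, and hence $|a(w)|\le C$. By homogeneity,
$$|a(w)|\le C\delta|w|\quad\text{for all }w\in\ker a'.$$

Let $\Pi$ be the orthogonal projection onto $(\ker a')^\perp$, which has dimension at most $r$. We have shown that $a-a\Pi$ has operator norm at most $C\delta$. Because $a$ is onto $\mathbb R^r$, for small $\delta$ the map $a\Pi$ has $r$ singular values bounded below by a constant. It is therefore bounded below on the range of $\Pi$. This gives
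$$|\Pi w|\le C|a\Pi w|\le C\big(|a(w)|+\delta|w|\big)\quad\text{for all }w\in\mathbb R^q. \tag{B4}$$

*Step 4: Reaching the target.* Put $\epsilon=\delta^{1-r/q}\log(1/\delta)$ and fix $t\in I_T$. By (R3) with $Y=\delta^{-(q-r)/q}$, there is $n\in\mathbb Z^q$ with
$$\delta|n|\le C\epsilon,\qquad|a(n)-a(t)|\le C\epsilon.$$
Let $t'=t+\Pi(n-t)$, so that $a'(t')=a'(n)$. By (B4), $|t'-t|\le C\epsilon$, which is at most $1$ when $\delta_0$ is small. Thus $t'\in I_{T+1}$ and $g(t')=g(n)$, and
$$|g(t)-G(\theta_n)|\le|g(t)-g(t')|+|g(n)-G(\theta_n)|\le CB\epsilon+\delta.$$

By (B2), $|\theta_0-\chi|\le C(\delta+|P_g(0)-F(\chi)|)$. Combining this with (B3),
$$|\theta_n-\chi-a(t)|\le C\epsilon+C|P_g(0)-F(\chi)|.$$
Since $G$ is Lipschitz on compact sets, the result follows. ∎

### B.3 Proof of Part (a)

Take $g(t)=\tau'_t(x)$ and $\chi=\Psi(x)$. By coverage, for each $t\in I_{T+3}$ some customer $x'$ has $\Psi'(x')=\Psi'(x)+a'(t)$. Then $P_g(t)$ is the profile of $x'$ in the competing model. By (2), it is within $\delta$ of $F(\Psi(x'))$. Likewise $|P_g(0)-F(\chi)|\le\delta$.

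Proposition B.2 now gives the bound. Letting $\delta\to0$ gives identification. ∎

### B.4 Proof of Part (b)

After relabeling offers and changing latent coordinates, $a_1,\dots,a_r$ is the standard basis. Let $\chi=\Psi(x)$. Since $\tau_t(x)$ is not constant on $I_T$, there are a ball $O\subset a(I_T)$ and a unit vector $v$ with $\nabla G\cdot v\ge c$ on a neighborhood of $\chi+O$.

For $\omega\in\mathbb Z^r\setminus\{0\}$ and $\epsilon>0$, define
$$h(y)=y+\epsilon v\sin\big(2\pi\,\omega\cdot(y-\chi)\big).$$
If $\epsilon|\omega|$ is below a small constant, $h$ is a diffeomorphism of $\mathbb R^r$ with bounded derivative, and it fixes $\chi$. Consider the model
$$G'=G\circ h,\qquad\Psi'=h^{-1}\circ\Psi,\qquad\Phi'=\Phi.$$
It covers $x$ for small $\epsilon$, because $h$ moves points by at most $\epsilon$. Its curve $t\mapsto\tau'_t(x)$ has a Lipschitz constant on $I_{T+3}$ that is bounded independently of $\epsilon$ and $\omega$.

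For a customer with $\Psi'(x')=y$, the discrepancy on offer $k$ is
$$|G(h(y+a_k))-G(h(y)+a_k)|\le C\epsilon\|\omega\cdot a_k\|_{\mathbb Z}.$$
This is zero for $k\le r$.

As $s$ ranges over $O$, the number $\omega\cdot s$ covers an interval whose length is bounded below uniformly in $\omega$. So some $s=a(t)\in O$, with $t\in I_T$, has $|\sin(2\pi\omega\cdot s)|\ge c$. For this blend,
$$|\tau'_t(x)-\tau_t(x)|=\big|G\big(\chi+s+\epsilon v\sin(2\pi\omega\cdot s)\big)-G(\chi+s)\big|\ge c\epsilon.$$

If $q=r$, any fixed $\omega$ and small $\epsilon$ complete the proof. If $q>r$, put $Y=\delta^{-(q-r)/q}$. Dirichlet's theorem on linear forms gives $\omega\neq0$ with $|\omega|\le Y$ and $\|\omega\cdot a_k\|_{\mathbb Z}\le Y^{-r/(q-r)}$ for all $k>r$. Take $\epsilon=c'/Y$ with $c'$ small. The tested discrepancies are then at most $Cc'Y^{-q/(q-r)}\le\delta$, while $\epsilon=c'\delta^{1-r/q}$. ∎

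## Appendix C Proofs of the Estimation Guarantees

### C.1 Proof of Theorem 2

Condition on $\widehat F$, and take $\rho$ small.

*Step 1: Segment means.* There are at most $C\rho^{-K}$ nonempty segments. The true profiles within a segment differ by at most $3\rho$. By (B2), the types within a segment have diameter at most $C\rho$.

For a segment $S$ of positive probability, let $\chi_S=\mathbb E[\Psi(X)\mid X\in S]$, which lies in $D$. In a Taylor expansion of $F$ about $\chi_S$, the linear term has mean zero. Hence
$$\big|\mathbb E[F(\Psi(X))\mid X\in S]-F(\chi_S)\big|\le C\rho^2.$$

Condition also on the segment memberships. By Hoeffding's inequality, a coordinate of a kept vector $\widehat m_S$ deviates from its mean by more than $\rho^2\ell^2$ with probability at most $2\exp(-\ell^3/(2b^2))$.

Next, fix any $c_1>0$. A segment of probability at least $c_1\rho^r$ has expected count at least $c_1\rho^{-4}$ in each experiment. By the Chernoff bound, it is discarded with probability at most $K\exp(-c_1\rho^{-4}/8)$.

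A union bound shows that, with probability at least $1-\rho$, all segments of probability at least $c_1\rho^r$ are kept and
$$|\widehat m_S-F(\chi_S)|\le C\rho^2\ell^2\quad\text{for every kept }S. \tag{C1}$$
We work on this event, with $c_1$ chosen in Step 3.

*Step 2: The set $\widehat M$ is close to $F(D)$.* Take a set of kept vectors of diameter at most $\rho\ell$. By (C1) and (B2), the corresponding $\chi_S$ have diameter at most $C\rho\ell$. For convex weights $\lambda_S$, Taylor's theorem and (C1) give
$$\Big|\sum_S\lambda_S\widehat m_S-F\Big(\sum_S\lambda_S\chi_S\Big)\Big|\le C\rho^2\ell^2. \tag{C2}$$
Since $D$ is convex, every point of $\widehat M$ is within $C\rho^2\ell^2$ of $F(D)$.

*Step 3: The set $F(U_0)$ is close to $\widehat M$.* In this step, distances between types are Euclidean. A ball of radius $\rho$ inside $U$ has probability at least $c\rho^r$. Customers with types in this ball have estimated profiles within $C\rho$ of a single point, so they occupy a bounded number of segments. One of these has probability at least $c_1\rho^r$, for a suitable constant $c_1$, and is kept. Thus some kept $\chi_S$ lies within $C_1\rho$ of the center of the ball, for a constant $C_1$.

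Let $\chi\in U_0$. We claim that $\chi$ lies in the convex hull of the kept $\chi_S$ within distance $3C_1\rho$ of it. Otherwise, some unit vector $v$ has $v\cdot(\chi_S-\chi)<0$ for all of them. But the ball of radius $\rho$ centered at $\chi+2C_1\rho v$ lies in $U$. It yields a kept $\chi_S$ within $3C_1\rho$ of $\chi$ with $v\cdot(\chi_S-\chi)\ge C_1\rho$, a contradiction.

By (C1), the corresponding $\widehat m_S$ have diameter at most $C\rho\le\rho\ell$. So (C2) gives
$$\operatorname{dist}(F(\chi),\widehat M)\le C\rho^2\ell^2\le\rho^2\ell^3.$$

*Step 4: Conclusion.* Let $x$ be interior. Its true curve has bounded Lipschitz constant on $I_{T+3}$, so it is feasible by Step 3. The selected curve $g$ therefore satisfies
$$|P_g(0)-F(\Psi(x))|\le2|\widehat F(x)-F(\Psi(x))|+\rho^2.$$
By Step 2, $g$ satisfies the hypotheses of Proposition B.2 with $\delta=2\rho^2\ell^3$ and $B=\ell$. Substituting these values proves the theorem. ∎

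### C.2 Proof of Corollary 1

Use half of each experiment for Stage 1. Average the scores over a grid of cubes in $[0,1]^p$ with side of order $h=(\log N/N)^{1/(p+2)}$.

The tested effects are Lipschitz, so the bias is $O(h)$. With probability tending to one, every cube contains at least $cNh^p$ observations. Hoeffding's inequality and a union bound then make the sampling error $O(\sqrt{\log N/(Nh^p)})=O(h)$ in all cubes. The uniform error of $\widehat F$ is thus $O(h)$.

Apply Theorem 2 to the other half with $\rho=h\log N$. Since $p+2\ge r+4$, the condition $N/2\ge\rho^{-(r+4)}$ holds for large $N$. Since $2-2r/q\ge1+1/q$, the second term of the bound is $o(h)$. ∎

## Appendix D Proof of Theorem 3

### D.1 A Family of Encoders

Fix a blend $t$, a type $\chi^\circ$ and a unit vector $v$ with
$$\nabla G(\chi^\circ+a(t))\cdot v\ne0. \tag{D1}$$
Let $\Psi_0(x)=\chi^\circ+R\,(2x_1-1,\dots,2x_r-1)$. Let $D$ be its image, $U$ the interior of $D$, and $U_0$ the concentric cube of half the size. Choose $R$ so large that all customers with types near $\chi^\circ$ are interior.

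For small $\epsilon$, choose $J\ge c\,\epsilon^{-(p-r)}$ points $x^{(j)}$ at mutual distance at least $3\epsilon$. Their first $r$ coordinates equal $1/2$ and their other coordinates lie in $[2/3,5/6]$. Define
$$\Psi_j(x)=\Psi_0(x)+v\,\big(\epsilon-|x-x^{(j)}|\big)_+.$$
These encoders are uniformly Lipschitz and take values in $D$. They agree with $\Psi_0$ on $\{x_p<1/2\}$, so Assumption 4 holds with a common constant.

By (D1), the function $\tau_t$ under $\Psi_j$ differs from that under any other $\Psi_i$ by at least $c\epsilon$ at $x^{(j)}$. This customer is interior under all of the encoders.

Let the scores take the values $\pm b$, where $b$ is at least twice the largest absolute tested effect, and let the experiments be independent. Let $\eta$ be the largest change in a tested effect between $\Psi_0$ and any $\Psi_j$. The Kullback–Leibler divergence between the two laws of the data is then at most $CKN\epsilon^p\eta^2$.

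Suppose this is at most $\frac14\log J$. For large $J$, Fano's inequality shows that every test of the index $j$ errs with probability at least $1/2$ for some $j$. An estimator with uniform error below $c\epsilon/2$ on the points $x^{(j)}$ would determine $j$. It follows that $\epsilon$ is a lower rate.

### D.2 Proof of Part (a)

Since $G$ is not constant, (D1) can be arranged for any $t$. We always have $\eta\le C\epsilon$. The choice $\epsilon=c(\log N/N)^{1/(p+2)}$, with $c$ small, satisfies the divergence condition. ∎

### D.3 Proof of Part (b)

Choose $t\in I_T$ with $a(t)\notin\{a_0,\dots,a_q\}$. For $(\chi,w)\in\mathbb R^r\times\mathbb R^{r-1}$, define
$$\Theta(\chi,w)=\big(\nabla G(\chi+a_k)\cdot(w,1)\big)_{k=0}^q.$$

Row $k$ of the derivative of $\Theta$ at $(0,0)$ consists of the last row of the Hessian of $G$ at $a_k$ and the first $r-1$ partial derivatives of $G$ at $a_k$. These $2r-1$ numbers can be prescribed freely, as can $\partial_rG(a_k)$, because the $a_k$ are distinct. Since $K\le2r-1$, there is therefore a smooth head such that

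- $\Theta(0,0)=0$,
- the derivative of $\Theta$ at $(0,0)$ has rank $K$, and
- $\partial_rG(a(t))\ne0$.

A zero with surjective derivative persists under $C^1$-small perturbations of $\Theta$. So every head in a $C^2$-neighborhood has a zero $(\chi^\circ,w)$ near $(0,0)$. Let $v$ be the unit vector along $(w,1)$. Then (D1) holds, and
$$\nabla G(\chi^\circ+a_k)\cdot v=0\quad\text{for all }k.$$

Apply Section D.1 with this $\chi^\circ$ and $v$. Wherever $\Psi_j\ne\Psi_0$, both encoders lie within $C\epsilon$ of $\chi^\circ$. On that region, the derivative of each tested effect along $v$ is $O(\epsilon)$, so $\eta\le C\epsilon^2$. The divergence is at most $CKN\epsilon^{p+4}$. The choice $\epsilon=c(\log N/N)^{1/(p+4)}$, with $c$ small, completes the proof. ∎
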